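\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\trmean}{\mathtt{Trmean}}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{A Short Proof of the SLSGD Convergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Xie, Koyejo and Gupta bounded the optimality gap of SLSGD, a local SGD
method that tolerates poisoned workers, by a geometrically decaying term
plus an error term. We give a short proof of their theorem that needs no
descent analysis. It keeps their rate, makes the constants explicit, and
drops the smoothness and curvature assumptions. It also removes the factor
by which trimming and poisoning inflate their error term.
\end{abstract}

\section{Introduction}

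In on-device learning, a server combines models trained by workers whose
data differ and whose messages may be corrupted. The SLSGD algorithm of
Xie, Koyejo and Gupta~\cite{slsgd} handles this setting with local SGD
steps, a trimmed mean, and a moving average. Their main theorem bounds the
expected optimality gap in the presence of poisoned workers. Its proof
follows the objective value through every stage of an epoch, and each
stage needs its own argument:
\begin{itemize}
\item \textbf{Local steps.} A descent inequality is combined with a
strongly convex regularization of the objective, then telescoped.
\item \textbf{Sampling.} The sampled average is compared with an average
over all workers, including idle ones.
\item \textbf{Trimming.} A chain of order-statistic and variance estimates
compares the trimmed mean with the average of the correct models.
\item \textbf{Moving average.} A second regularized objective gives a
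recursion over epochs, which is telescoped again.
\end{itemize}

We follow distances instead, and look at the objective only at the first
and last global models. Two observations make this possible:
\begin{itemize}
\item \textbf{The aggregates stay near the optimum.} The error term of the
theorem already contains the largest distance from a correct local iterate
to the optimum. One use of Jensen's inequality transfers this distance
bound to the trimmed mean.
\item \textbf{The moving average supplies the rate.} The total displacement
of the global model is a geometrically weighted sum. Bounded gradients turn
a bound on this sum into the required bound on the objective.
\end{itemize}

Our contributions are the following:
\begin{itemize}
\item We prove both theorems of~\cite{slsgd}, without and with poisoning,
from scratch in about a page.
\item We obtain them under fewer assumptions, with explicit constants that
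do not depend on the numbers of sampled, trimmed, or poisoned workers.
\item We show that the one parameter-dependent factor in our constants,
which is also implicit in the original proof, cannot be removed.
\end{itemize}

\section{Related Work}

The closest work is the original proof~\cite{slsgd}, which is the only
earlier proof of these theorems that we know. Ours departs from it in two
ways:
\begin{enumerate}
\item It has no descent inequality, no auxiliary objective, and no iterates
for idle workers.
\item It compares the trimmed mean directly with the optimum, so the mean
and variance of the correct models never appear.
\end{enumerate}

SLSGD extends FedAvg~\cite{fedavg} and local SGD~\cite{stich}. The trimmed
mean was analyzed for Byzantine learning in~\cite{yin,phocas}. The idea of
bounding it by an average of correct values, which we use in
Lemma~\ref{lem:trim}, is taken from~\cite{phocas,slsgd}. We reach that
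comparison directly and replace the estimates that follow it by Jensen's
inequality. Allouah et al.~\cite{nnm} give dimension-free bounds around the
mean of the correct inputs. Sharma et al.~\cite{lean} give a bound around
an arbitrary point, as we do. Their denominator is the number of untrimmed
values, whereas ours improves when there are fewer poisoned inputs than
the trimming allows for.

Allouah et al.~\cite{fedro} analyze robust federated averaging with local
steps, and use tail bounds on the number of sampled Byzantine workers. We
use a crude version of that idea. Their theorem concerns stationarity with
a common number of local steps, and is a different statement from the one
proved here.

Khaled et al.~\cite{khaled} point out that bounded-gradient assumptions can
make guarantees for local SGD uninformative. Yun et al.~\cite{yun} caution
against assuming bounded iterates. Our proof illustrates both warnings, as
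explained in Section~\ref{sec:discussion}.

\section{Problem Formulation}

There are $n$ normal workers, indexed by $[n]=\{1,\dots,n\}$, and worker
$i$ samples from a distribution $\mathcal D^i$. The objective is
\[
F(x)=\frac1n\sum_{i\in[n]}\E_{z\sim\mathcal D^i}f(x;z),\qquad x\in\R^d .
\]
Table~\ref{tbl} collects the notation, which extends that of~\cite{slsgd}.

\begin{table}[htb]
\caption{Notation}\label{tbl}
\centering
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\ \hline
$n$, $q$ & Numbers of normal and poisoned workers\\ \hline
$k\in[n]$ & Number of workers selected per epoch\\ \hline
$b<k/2$ & Number of values trimmed from each end\\ \hline
$S_t$, $C_t$ & Workers selected in epoch $t$, and the normal ones among them\\ \hline
$q_t=k-|C_t|$ & Number of poisoned workers selected in epoch $t$\\ \hline
$H^i_t\ge H_{min}\ge1$ & Number of local steps of worker $i$ in epoch $t$\\ \hline
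$\gamma>0$, $\alpha\in(0,1]$ & Learning rate and moving-average weight\\ \hline
\end{tabular}
\end{table}

\subsection{Non-IID Local Datasets}

No relation between the distributions $\mathcal D^i$ is required. Samples
may be dependent, both within a worker and across workers.

\subsection{Data Poisoning}

Besides the normal workers there are $q\ge0$ poisoned ones. The server
cannot tell the two kinds apart, so it samples from all $n+q$ workers.

\section{Methodology}

Algorithm~\ref{alg} recalls SLSGD~\cite{slsgd}, which we analyze without
modification.

\begin{algorithm}[htb]
\caption{SLSGD, started from a fixed $x_0\in\R^d$}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Draw a uniformly random set $S_t$ of $k$ workers
\STATE Each $i\in S_t$ sets $x^i_{t,0}=x_{t-1}$ and, for $h\in[H^i_t]$,
draws $z^i_{t,h}\sim\mathcal D^i$ and sets
$x^i_{t,h}=x^i_{t,h-1}-\gamma\nabla f(x^i_{t,h-1};z^i_{t,h})$
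\STATE Each $i\in S_t$ uploads $x^i_{t,H^i_t}$
\STATE Let $x'_t$ be the mean (Option I) or $\trmean_b$ (Option II) of the
uploads
\STATE $x_t=(1-\alpha)x_{t-1}+\alpha x'_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Threat Model and Defense Technique}

\begin{definition}[Threat Model]
A selected poisoned worker may upload any vector of $\R^d$ in Line~4.
\end{definition}

\begin{definition}[Trimmed Mean]
Given $k$ real numbers, $\trmean_b$ deletes the $b$ smallest and the $b$
largest, and averages the rest. On vectors it acts in each coordinate
separately.
\end{definition}

\section{Convergence Analysis}

We state the assumptions, recall the bounds of~\cite{slsgd}, and then give
our versions. The complete proofs are in the appendix.

\subsection{Assumptions}

\begin{assumption}[Global Optimum]
The function $F$ has a minimizer $x_*$.
\end{assumption}

\begin{assumption}[Bounded Gradient]\label{asm:grad}
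$\|\nabla f(x;z)\|^2\le V_1$ for every $x\in\R^d$ and every sample $z$ of a
normal worker.
\end{assumption}

These are Assumptions 1 and 3 of~\cite{slsgd}, and they are in force
throughout. We do not need that paper's Assumption 2 ($L$-smoothness and a
lower curvature bound $\mu$), or its conditions $\gamma\le1/L$ and
$q\ll n$.

As in~\cite{slsgd}, $V_2$ is the largest squared distance from $x_*$ of a
correct local iterate before the last step, over all $T$ epochs. As there,
we treat it as a constant that is valid for every run (see also
Remark~\ref{rem:random}). All we use is
\begin{equation}\label{eq:V2}
\|x^i_{t,h}-x_*\|^2\le V_2
\qquad(t\in[T],\ i\in C_t,\ 0\le h\le H^i_t-1).
\end{equation}
Put
\[
\Delta_t=F(x_t)-F(x_*),\qquad
r=\Bigl(1-\frac\gamma2\Bigr)^{H_{min}},\qquad
\theta=1-\alpha+\alpha r .
\]
Both theorems of~\cite{slsgd} assert that
\begin{equation}\label{eq:main}
\E\,\Delta_T\le\theta^T\Delta_0+(1-\theta^T)\,B .
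\end{equation}
Their Theorem 1, for Option I without poisoning, has
$B=\Oh\bigl(V_1+(1+\frac1k-\frac1n)V_2\bigr)$. Their Theorem 2, for
Option II with $2q\le2b<k$, has
\[
B=\Oh(V_1)+\Oh(\beta V_2),\qquad
\beta=1+\frac1{k-q}-\frac1n+\frac{k(k+b)}{(k-b-q)^2}.
\]

These $\Oh(\cdot)$ terms absorb a factor $1/(1-r)$. Indeed, the original
proofs end by solving a recursion
$\E\Delta_t\le\theta\,\E\Delta_{t-1}+\alpha A$, which gives
\eqref{eq:main} with $B=A/(1-r)$. We display this factor explicitly, and
Proposition~\ref{prop} shows that it is necessary.

\subsection{Convergence without Data Poisoning}

\begin{theorem}\label{thm:one}
Let $q=0$ and $\gamma\le2$. Then Algorithm~\ref{alg} with Option I
satisfies \eqref{eq:main} with
\[
B=\frac{3}{1-r}\bigl(\sqrt{V_1V_2}+\gamma V_1\bigr).
\]
\end{theorem}

\begin{remark}
Since $\sqrt{V_1V_2}+\gamma V_1\le\frac52V_1+\frac12V_2$ and
$1+\frac1k-\frac1n\ge1$, this implies Theorem 1 of~\cite{slsgd}.
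\end{remark}

\subsection{Convergence with Data Poisoning}

\begin{theorem}\label{thm:two}
Let $2q\le2b<k$ and $\gamma\le2$. Then, whatever the poisoned workers
upload, Algorithm~\ref{alg} with Option II satisfies \eqref{eq:main} with
\[
B=\frac{21}{1-r}\bigl(\sqrt{V_1V_2}+\gamma V_1\bigr).
\]
\end{theorem}

\begin{remark}
By the same inequality, $B=\Oh(V_1)+\Oh(V_2)$. Since $\beta\ge1$, this
implies Theorem 2 of~\cite{slsgd}, and shows that $\beta$ can be deleted
from it.
\end{remark}

\begin{remark}\label{rem:path}
The proof in~\cite{slsgd} also applies $V_2$ to the uploaded models. If
\eqref{eq:V2} is extended to $h=H^i_t$ in this way, no probability is
needed. For any choice of the sets $S_t$, every run satisfies
\eqref{eq:main} without the expectation, with
$B=\frac{3}{2(1-r)}(V_1+\sqrt\beta\,V_2)$. This covers the experiments
of~\cite{slsgd}, where $q$ poisoned workers are selected in every epoch,
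provided $q\le b$.
\end{remark}

\begin{remark}\label{rem:random}
If $V_2$ is regarded as the random maximum attained by the run, then
Theorems~\ref{thm:one} and~\ref{thm:two} hold with $\E V_2$ in its place.
\end{remark}

\section{Discussion}\label{sec:discussion}

Our proof uses the length of a local step but never its direction. Hence
\eqref{eq:main} also holds for local gradient ascent, with the
corresponding $V_2$. It is best read as a stability guarantee: poisoned
workers cannot drive the global model much farther from the optimum than
the normal workers go. The next example shows that the error need not
vanish as $T\to\infty$, so ``convergence'' in~\cite{slsgd} and here must
mean the inequality \eqref{eq:main}. It also shows that no proof can remove
the factor $1/(1-r)$. The theorems do not depend on this example.

\begin{proposition}\label{prop}
There are a constant $c>0$ and a convex, $1$-smooth problem with $V_1=1$
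and $q=0$ that have the following property. For every $\gamma\le1/4$, some
choice of local step counts gives, with $\alpha=1$, a run with
$\Delta_0=0$, $V_2\le1$, and $\Delta_T\ge c$ for all $T\ge1$. In
particular, \eqref{eq:main} at $T=1$ forces $B\ge c/(1-r)$.
\end{proposition}

\begin{proof}
Take $d=1$, $n=k=2$, $b=0$ and $f(x;z)=\sqrt{1+(x-z)^2}$. Worker 1 always
samples $z=1$, and worker 2 always samples $z=-1$. Then $F$ is even and
strictly convex, so $x_*=0$. Start at $x_0=0$. Give worker 2 one step per
epoch, and give worker 1 a number $H$ of steps with
$(1-\gamma/\sqrt2)^H\le1/4$.

Suppose $x_{t-1}\in[0,1]$. Each step of worker 1 multiplies $1-x$ by a
factor in $[0,1-\gamma/\sqrt2]$, so its upload lies in $[3/4,1]$. Worker 2
moves left by at most $\gamma$, so its upload lies in $[-1/4,1]$. By
induction $x_t\in[1/4,1]$ for all $t\ge1$, and all local iterates lie in
$[-1,1]$. Take $c=F(1/4)-F(0)$. \qed
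\end{proof}

\section{Conclusion}

The SLSGD bound follows from a distance estimate for the trimmed mean and
a geometric sum. The argument needs no smoothness or curvature and gives
explicit constants. It also shows that a guarantee of actual progress for
SLSGD would require an error term of a different kind.

\newpage
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proofs}

By Assumption~\ref{asm:grad}, $F$ is $\sqrt{V_1}$-Lipschitz, and a correct
local step has length at most $\gamma\sqrt{V_1}$. So by \eqref{eq:V2},
the initial model $x_0$ and every correct upload lie within distance
\[
R=\sqrt{V_2}+\gamma\sqrt{V_1}
\]
of $x_*$. Note also that $0\le r<1$, because $0<\gamma\le2$.

\begin{lemma}\label{lem:avg}
If $\|x_0-x_*\|\le M$ and $\E\|x'_t-x_*\|\le M$ for all $t\in[T]$, then
\eqref{eq:main} holds with $B=3\sqrt{V_1}\,M/(1-r)$.
\end{lemma}

\begin{proof}
Unrolling the moving average gives
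$x_T-x_0=\sum_{t=1}^T\alpha(1-\alpha)^{T-t}(x'_t-x_0)$. Since
$1-\alpha\le\theta$ and $\alpha=(1-\theta)/(1-r)$,
\[
\E\,\Delta_T-\Delta_0
\le\sqrt{V_1}\;\E\|x_T-x_0\|
\le2\sqrt{V_1}\,M\,\alpha\sum_{s=0}^{T-1}\theta^s
=(1-\theta^T)\,\frac{2\sqrt{V_1}\,M}{1-r}.
\]
Also $\Delta_0\le\sqrt{V_1}\,M$, so
$\Delta_0\le\theta^T\Delta_0+(1-\theta^T)\sqrt{V_1}\,M/(1-r)$. Add the two
inequalities. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:one}]
A mean of points within distance $R$ of $x_*$ is within distance $R$ of
$x_*$. Apply Lemma~\ref{lem:avg} with $M=R$. \qed
\end{proof}

\begin{lemma}\label{lem:trim}
Under Option II with $2q\le2b<k$, we have
$\|x'_t-x_*\|^2\le\kappa_tR^2$, where $\kappa_t=k/(k-b-q_t)$.
\end{lemma}

\begin{proof}
Translate so that $x_*=0$, and fix a coordinate. Let $u_i$, $i\in S_t$, be
the uploaded values in that coordinate, and let $m$ be their trimmed mean.
After changing all signs if necessary, $m\ge0$.

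Delete the $b$ smallest values. Then $m$ is the mean of the $k-2b$ smallest
survivors, so any $k-2b$ or more survivors have mean at least $m$. The set
$J$ of surviving normal workers has $|J|\ge k-b-q_t\ge k-2b$. Therefore
\[
m^2\le\Bigl(\frac1{|J|}\sum_{i\in J}u_i\Bigr)^2
\le\frac1{|J|}\sum_{i\in J}u_i^2
\le\frac1{k-b-q_t}\sum_{i\in C_t}u_i^2 .
\]
Sum over the coordinates. There are at most $k$ correct uploads, and each
has squared norm at most $R^2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:two}]
Always $\kappa_t\le k$. Since $b<k/2$, we have $\kappa_t\le12$ unless
$q_t>5k/12$. The hypergeometric variable $q_t$ has variance at most $k/4$.
Its mean is $kq/(n+q)<k/3$, because $2q<k\le n$. Chebyshev's inequality
gives
\[
\E\,\kappa_t\le12+k\cdot\frac{k/4}{(k/12)^2}=48 .
\]
By Lemma~\ref{lem:trim}, $\E\|x'_t-x_*\|\le\sqrt{48}\,R\le7R$. Apply
Lemma~\ref{lem:avg} with $M=7R$. \qed
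\end{proof}

\paragraph{The two variants.}
In the setting of Remark~\ref{rem:path}, we may take $R=\sqrt{V_2}$, and
$\kappa_t\le k/(k-b-q)\le\sqrt\beta$. Apply Lemma~\ref{lem:avg} to a single
run with $M=\beta^{1/4}R$, and use $2\sqrt{V_1}\,M\le V_1+M^2$. For
Remark~\ref{rem:random}, repeat the proofs of the theorems with the
Cauchy--Schwarz bounds $\E\sqrt{V_2}\le\sqrt{\E V_2}$ and
$\E\sqrt{\kappa_tV_2}\le7\sqrt{\E V_2}$.

\end{document}
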